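# Conditional variance estimation in functional stochastic regression: a minimax exponent with infinitely many phase transitions in the mixing rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study pointwise estimation of the conditional variance in a regression model with martingale difference errors and a covariate in a known semi-metric space. The regression and variance operators are Hölder, the errors have bounded conditional fourth moments, and the conditional small ball probabilities are of order $h^\nu$. The process is stationary, with interlaced maximal correlation coefficients of order at most $k^{-\gamma}$. For every $\gamma>0$ and all Hölder exponents, we give an upper bound on the mean square error that holds on every such space, and a lower bound with the same exponent on a Cantor set of curves. When the regression operator is sufficiently rough, this exponent is a piecewise affine function of $\gamma$ with infinitely many breakpoints. We deduce exactly when, in this model, an unknown regression operator leaves the exponent unchanged. We also show that adding any uniform rate of absolute regularity restores, in probability, the exponent of independent data.

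**KEYWORDS:** Conditional variance; functional data; martingale difference errors; minimax lower bound; interlaced mixing

**MATHEMATICS SUBJECT CLASSIFICATIONS:** 62G08; 62G20; 62C20; 60G10

## 1. Introduction

The effect of an unknown mean on the estimation of a variance function has been studied since Hall and Carroll [1]; see Fan and Yao [2] for time series. For a functional covariate, residual-based estimators were analysed by Hu [3] under strong mixing and by Chaouch [4] under ergodicity.

Let $(X_i,Y_i)$ be a strictly stationary sequence in $\mathcal E\times\mathbb R$, where $(\mathcal E,d)$ is a semi-metric space, and suppose that

$$Y_i=r(X_i)+\sigma(X_i)\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid\mathcal G_{i-1})=0,\qquad \mathbb E(\varepsilon_i^2\mid\mathcal G_{i-1})=1. \tag{1}$$

Here $\mathcal F_{i-1}$ is generated by the first $i-1$ pairs, and $\mathcal G_{i-1}$ by $\mathcal F_{i-1}$ and $X_i$. We wish to estimate $\sigma^2(x)$ at a fixed curve $x$ from $n$ observations. Let $\alpha$ and $\beta$ be the Hölder exponents of $r$ and $\sigma^2$, and let balls of radius $h$ have probability of order $h^\nu$.

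For ergodic data, Aboubacar and Chaouch [5] proposed a recursive estimator. They obtained the mean square rate $n^{-2\beta/(2\beta+\nu)}$ when $r$ is known, and the same *oracle rate* for unknown $r$ when $\alpha>(3\nu+4\beta)/8$. Their rates contain no measure of dependence. This raises two questions: how far can the condition on $\alpha$ be weakened, and are the best possible rates also free of the dependence?

The optimal rates are known for independent observations with a real covariate. Wang et al. [6] found $n^{-4\alpha}+n^{-2\beta/(2\beta+1)}$ for an equispaced design. For a random design, Shen et al. [7] found

$$n^{-8\alpha\beta/(4\alpha\beta+2\alpha+\beta)}+n^{-2\beta/(2\beta+1)}. \tag{2}$$

The gain comes from pairs of very close covariates, a device used by Robins et al. [8]. For a constant variance and independent multivariate data, Aronow and Lopatto [9] recently determined the minimax exponent; see also Dobriban et al. [10]. For dependent data, Deb and Mukherjee [11] give upper bounds in other nonparametric problems in which slow mixing need not change the rate. Lin et al. [12] study the cost of adaptively chosen covariates in linear models.

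We determine the minimax exponent in model (1) under polynomial interlaced mixing, for every mixing rate, subject to assumptions (A0)–(A3) below. The upper bound holds on every space, and the lower bound on a Cantor set of curves. The exponent does depend on the mixing rate, because the return of the covariate to a small ball may depend on the errors seen there earlier. This biases estimators based on close pairs. A third observation can correct the bias, but its presence may itself depend on the errors, and so on. We show that a hierarchy of such corrections is optimal, by constructing processes that conceal the variance through a matching hierarchy.

Several ideas are borrowed. Close pairs and higher-order corrections come from [7,8], and corrections of close pairs at a second scale appear in [9,10]. Hiding a variance in a random mean is the method of [6,7]. A three-point response law that is quadratic in the mean is used in [9]. Our variance inequality combines the random-subset argument of Bradley [13] with the Efron–Stein inequality [14].

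Section 2 defines the estimators. Section 3 states the assumptions and results, and Section 4 proves them. Technical lemmas are collected in the Appendix.

## 2. Estimation of the conditional variance

Both estimators below are tuned to a target error $n^{-\kappa}$. Put

$$h=n^{-\kappa/\beta},\qquad \delta_*=(n^{-1}\log^2n)^{1/\nu}.$$

The constants $H$ and $\gamma$ are those of Section 3. We write $\mathcal B(z,R)$ for a closed ball and $z_D$ for the centre of a ball $D$.

To *subdivide* a ball of radius $R$ at radius $\delta\le R/2$ is to choose $\lceil H^{-2}(R/4\delta)^\nu\rceil$ disjoint balls of radius $\delta$ inside it. This is possible under (A1). Indeed, take a maximal set of points more than $2\delta$ apart in the concentric ball of radius $R/2$. The balls of radius $2\delta$ around these points cover that ball, and comparing probabilities gives the count.

Fix an integer $k_0$ with $Hk_0^{-\gamma}\le1/2$. We use a bounded number of *blocks* of times in $[1,n]$. They are translates of one another, each consists of order $n$ multiples of $k_0$, and the gaps between them are of order $n$. Each time in a block is retained with probability $1/2$, independently of everything else. The *first visit* of a block to a ball $D$ is its first retained time $t$ with $X_t\in D$.

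**The stratified estimator.** Subdivide $\mathcal B(x,h)$ at radius $\delta=\min(h/2,n^{-\kappa/(2\alpha)})$ into $M$ balls $\Lambda$. Subdivide each $\Lambda$ at radius $\delta_*$ into $P$ balls $D$. Take two blocks $\mathcal T^-<\mathcal T^+$, and let $(X^\pm(D),Y^\pm(D))$ be the observation at the first visit of $\mathcal T^\pm$ to $D$. Set

$$\tilde\sigma_n^2(x)=\frac1{2MP^2}\sum_\Lambda\ \sum_{D,D'\subset\Lambda}\{Y^+(D')-Y^-(D)\}^2. \tag{3}$$

**The hierarchical estimator.** Let $p_0>\dots>p_m>0$. Put $\delta_l=n^{-(1+p_l)/\nu}$ for $l\le m$, and $\delta_{m+1}=\delta_*$. Subdivide $\mathcal B(x,h)$ successively at radii $\delta_{m+1},\dots,\delta_0$. Each ball $c$ of level $0$ then has ancestors $c=c_0\subset c_1\subset\dots\subset c_{m+1}$. Take blocks

$$\mathcal T_m^-<\dots<\mathcal T_0^-<\mathcal T_0^+<\dots<\mathcal T_{m+1}^+ .$$

For a given $c$, let $I_l^\pm$ indicate that $\mathcal T_l^\pm$ has a first visit to $c_l$, and let $(X_l^\pm,Y_l^\pm)$ be the observation at that visit. With the convention $I_{m+1}^+=1$, put

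$$W_0=\prod_{l=1}^mI_l^-,\qquad W_j=\prod_{l=1}^{j-1}(I_l^--I_l^+)\;I_j^+\prod_{l=j+1}^mI_l^-\quad(1\le j\le m+1).$$

These weights telescope: $W_1+\dots+W_{m+1}=W_0$. With $\Gamma_c=I_0^-I_0^+(Y_0^+-Y_0^-)$, define

$$\hat\sigma_n^2(x)=\frac FG,\qquad F=\sum_c\Gamma_c\sum_{j=1}^{m+1}W_j(Y_0^+-Y_j^+),\qquad G=\sum_cI_0^-I_0^+W_0. \tag{4}$$

Both estimators are projected onto $[0,H]$. They are set to zero if a required visit to a ball of radius $\delta_*$ is missing, or if $G=0$.

## 3. Assumptions and asymptotic results

The space $\mathcal E$ is separable, has diameter at most one, and satisfies the triangle inequality. Let $\rho(\mathcal A,\mathcal A')$ be the maximal correlation between two $\sigma$-fields. The interlaced mixing coefficient [15] is

$$\rho^*(k)=\sup\rho\big(\sigma((X_i,Y_i),i\in S),\ \sigma((X_i,Y_i),i\in T)\big),$$

where $S$ and $T$ range over finite sets of times at distance at least $k$.

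Fix $\alpha,\beta,\nu,\gamma>0$ and $H\ge3$. Let $\mathcal P_\gamma(\mathcal E)$ be the class of strictly stationary processes that satisfy (1) and the following conditions.

- **(A0)** $\mathbb E(\varepsilon_i^4\mid\mathcal G_{i-1})\le H$ a.s.
- **(A1)** $H^{-1}u^\nu\le\mathbb P(X_i\in\mathcal B(z,u)\mid\mathcal F_{i-1})\le Hu^\nu$ a.s., for all $z\in\mathcal E$ and $0<u\le1$.
- **(A2)** $|r(z)-r(z')|\le Hd^\alpha(z,z')$, $\ |\sigma^2(z)-\sigma^2(z')|\le Hd^\beta(z,z')$ and $\sigma^2(z)\le H$, for all $z,z'$.
- **(A3)** $\rho^*(k)\le Hk^{-\gamma}$ for all $k\ge1$.

*Comments on assumptions.* Conditions (A1) and (A2) are uniform counterparts of the small ball and smoothness conditions of [5]. There the small ball condition is an expansion as the radius tends to zero, whereas (A1) is a two-sided bound. The law of the covariate is unknown. Condition (A3) implies $\rho$-mixing and strong mixing at the same rate, and hence ergodicity.

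To define the exponent, write

$$s=\frac\alpha\nu,\qquad b=\frac\beta\nu,\qquad \kappa_{\rm or}=\frac b{2b+1},\qquad \theta=\frac{2s}{\kappa_{\rm or}}=4s+\frac{2s}b .$$

If $\theta\ge1$, put

$$\kappa^*(\gamma)=\min\Big\{\kappa_{\rm or},\ \frac{2s(1+s+\gamma)}{1+2s}\Big\}. \tag{5}$$

If $\theta<1$, let $u_0=0$, $u_1=1$ and $u_{k+1}=2(1+s)u_k-2su_{k-1}$. For $k\ge1$ set

$$y_k=\frac{(1-\theta)u_k}{\theta u_k+u_1+\dots+u_k},\qquad \gamma_k=s+y_k\Big(1+2s-s\frac{u_{k-1}}{u_k}\Big).$$

By Lemma A.4, $\gamma_k$ decreases strictly to a limit $\gamma_\infty>s$. Put

$$\kappa^*(\gamma)=\begin{cases}\dfrac{2s(1+s+\gamma)}{1+2s},&0<\gamma\le s,\\[2mm] 2s+\dfrac{4s(\gamma-s)}{1+3s+\sqrt{1+s^2}},&s\le\gamma\le\gamma_\infty,\\[2mm] 2s(1+y_k),&\gamma=\gamma_k,\\[1mm] \dfrac{4s}{1+\theta},&\gamma\ge\gamma_1,\end{cases} \tag{6}$$

and let $\kappa^*$ be affine on each interval $[\gamma_{k+1},\gamma_k]$.

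**Theorem 3.1.** *For every space $\mathcal E$ as above and every $0<\kappa<\kappa^*(\gamma)$, a suitably tuned estimator $\sigma_n^2(x)$ of the form (3) or (4) satisfies*

$$\sup_{\mathcal P_\gamma(\mathcal E)}\mathbb E\{\sigma_n^2(x)-\sigma^2(x)\}^2=O(n^{-2\kappa}).$$

For the lower bound, let $\mathcal C_\nu=\{0,1\}^{\mathbb N}$ with $d(z,z')=2^{-k/\nu}$, where $k$ is the length of the longest common prefix. This is a set of continuous curves under the supremum norm: identify $z$ with $\sum_{k\ge0}2^{-k/\nu}z_{k+1}\varphi_k$, where the $\varphi_k$ are bumps of height one with disjoint supports. The uniform measure $\mu$ satisfies $u^\nu/2<\mu(\mathcal B(z,u))\le u^\nu$ for $0<u\le1$.

**Theorem 3.2.** *For every $x\in\mathcal C_\nu$ and every $\kappa>\kappa^*(\gamma)$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P_\gamma(\mathcal C_\nu)}\mathbb P\big(|T_n-\sigma^2(x)|\ge n^{-\kappa}\big)\ge\frac12,$$

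*where $T_n$ ranges over all estimators. Hence the minimax mean square error over $\mathcal P_\gamma(\mathcal C_\nu)$ is $n^{-2\kappa^*(\gamma)+o(1)}$. If $\theta<1$, the slope of $\kappa^*$ changes at every one of the points $\gamma_1>\gamma_2>\cdots$.*

**Remark 1.** The least favourable processes depend on $n$. Their responses lie in $\{-1,0,1\}$, and the conditional density of $X_i$ with respect to $\mu$ is uniformly $1+o(1)$. They even satisfy $\rho^*(1)=o(n^{-\gamma})$ and $\rho^*(5n)=0$.

**Corollary 3.2.1.** *The minimax mean square error over $\mathcal P_\gamma(\mathcal C_\nu)$ is $n^{-2\beta/(2\beta+\nu)+o(1)}$ if and only if*

$$\alpha\ge\frac{\beta\nu}{4\beta+2\nu}\qquad\text{and}\qquad\frac{2\alpha(\nu+\alpha+\gamma\nu)}{\nu(\nu+2\alpha)}\ge\frac\beta{2\beta+\nu}.$$

**Corollary 3.2.2.** *Restrict $\mathcal P_\gamma(\mathcal E)$ to processes whose coefficients of absolute regularity are bounded by a given sequence tending to zero. For every $\kappa<\min\{\kappa_{\rm or},4s/(1+\theta)\}$, some estimator satisfies $\mathbb P(|T_n-\sigma^2(x)|\ge n^{-\kappa})\to0$ uniformly over this subclass.*

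*Discussion of the results.* For $\nu=1$ and large $\gamma$, the exponent is that of (2). For an example of (6), take $s=1/8$ and $b=1$. Then $\gamma_1\approx0.304$, $\gamma_2\approx0.261$, $\gamma_3\approx0.248$ and $\gamma_\infty\approx0.238$. Each time $\gamma$ falls below another breakpoint, the estimator (4) uses one more level.

The conditions of Corollary 3.2.1 hold for all $\beta$ and $\gamma$ once $\alpha\ge(\sqrt5-1)\nu/4$. This is weaker than the condition $\alpha>(3\nu+4\beta)/8$ of [5], but the sufficiency is proved only under (A3). The lower bound holds a fortiori when (A3) is weakened to $\rho$-mixing, strong mixing or ergodicity.

Our estimators use the space, the sample size and the parameters of the class, and they are not Robbins–Monro recursions. We do not determine the factor $n^{o(1)}$.

## 4. Proof of main results

The letter $C$ denotes constants that do not depend on $n$ or on the process, and $n$ is large. The sign $\lesssim$ hides a constant times a power of $\log n$. Put $\xi_t=Y_t-r(X_t)$. For a sequence $p_0,p_1,\dots$ define

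$$B_j=\gamma+s(1+p_{j+1})-p_j-\frac12\sum_{l<j}p_l,\qquad V=\kappa_{\rm or}\Big(1-\sum_{l\le m}p_l\Big). \tag{7}$$

### Proof of Theorem 3.1

Since $\kappa$ may be increased slightly, it suffices to prove that the risk is $\lesssim n^{-2\kappa}$. Put $N=nh^\nu=n^{1-\kappa/b}$.

By (A1), a block misses a given ball of radius $\delta_*$ with probability at most $\exp(-C^{-1}\log^2n)$. We may therefore ignore the event that such a visit is missing. In the statistics below, a missing visit to such a ball $D$ is replaced by a fictitious one with $X=z_D$ and $\xi=0$. It contributes nothing to martingale sums.

Attach the retention indicators to the observations. The blocks remain identically distributed. By Lemma A.1, functions of disjoint collections of blocks have correlation at most $\rho_n:=Cn^{-\gamma}$.

**Case 1: $\theta\ge1$ or $\gamma\le s$.** Here $\kappa<\min\{\kappa_{\rm or},\,2s,\,2s(1+s+\gamma)/(1+2s)\}$, and we use (3). Let $\bar\xi_\Lambda^\pm$ and $\bar r_\Lambda^\pm$ be the averages over $D\subset\Lambda$ of $\xi^\pm(D)$ and $r(X^\pm(D))-r(z_\Lambda)$. Then

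$$\tilde\sigma_n^2(x)=\frac1{2MP}\sum_{\Lambda,D,\pm}\{\xi^\pm(D)+r(X^\pm(D))-r(z_\Lambda)\}^2-\frac1M\sum_\Lambda(\bar\xi_\Lambda^-+\bar r_\Lambda^-)(\bar\xi_\Lambda^++\bar r_\Lambda^+).$$

Put $v_\Lambda=P^{-1}\sum_{D\subset\Lambda}\{r(X^+(D))-r(z_D)\}$, so that $\bar r_\Lambda^+-v_\Lambda$ is deterministic. The error $\tilde\sigma_n^2(x)-\sigma^2(x)$ consists of three parts:

- terms bounded by $C(h^\beta+\delta^{2\alpha})$;
- martingale sums of the $\xi^2-\sigma^2(X)$, or of the $\xi$ times predictable factors with bounded second moments, each sum having second moment at most $C/(MP)$;
- the term $-T$, where $T=M^{-1}\sum_\Lambda\bar\xi_\Lambda^-v_\Lambda$.

Retaining or deleting a time that visits $D\subset\Lambda$ changes $v_\Lambda$ by at most $C\delta_*^\alpha/P$. For a time in $\mathcal T^+$, it changes $T$ by at most $C|\bar\xi_\Lambda^-|/(MP)$. For a time in $\mathcal T^-$, it changes $T$ by at most $C\max_{t:X_t\in D}|\xi_t|/(MP)$. Lemma A.3, with (A0) and (A1), gives

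$$\operatorname{Var}v_\Lambda\lesssim\delta_*^{2\alpha}/P,\qquad\operatorname{Var}T\lesssim1/(MP).$$

Since $\bar\xi_\Lambda^-$ is centred with variance at most $C/P$, we obtain $|\mathbb ET|\lesssim\rho_n\delta_*^\alpha/P$. The risk is therefore

$$\lesssim h^{2\beta}+\delta^{4\alpha}+N^{-1}+\big(n^{-\gamma-s}/(n\delta^\nu)\big)^2 .$$

Each term is $O(n^{-2\kappa})$, for either value of $\delta$.

**Case 2: $\theta<1$ and $\gamma>s$.** We use (4), with the sequence given by Lemma A.4(ii). Put

$$L_l=n\delta_l^\nu,\qquad \eta_l=\delta_l^\alpha,\qquad \bar G=NL_0\cdots L_m,\qquad\Psi=F-\sigma^2(x)G .$$

There are order $N/L_l$ balls of level $l$. For $l\le m$, the conditional probability of $I_l^\pm=1$ given the earlier blocks is of order $L_l$. Hence $\mathbb EG\asymp\bar G$.

*Variance.* Let $D$ be a ball of level $l\ge1$, and let $N_D=\#\{t\le n:X_t\in D\}$. Call a set $U$ of at most $m+3$ times visiting $D$ a *pattern* if, for some $c\subset D$, it contains $l+1$ distinct times that visit $c,c,c_1,\dots,c_{l-1}$ respectively. Let $\mathcal N_D$ be the sum over patterns of $\prod_{t\in U}(1+\xi_t^2)$. Then

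$$\mathbb E[(1+N_D)\mathcal N_D^2]\lesssim L_0L_1\cdots L_l. \tag{8}$$

To see this, expand the product. Keep the constraints on the $l+1$ distinguished times of the first pattern, and require of every other time only that it visit $D$. No time carries a factor larger than $(1+\xi_t^2)^2$. Condition backwards in time, using (A0) and (A1). For each of the $O(L_l/L_0)$ choices of $c$, the distinguished times contribute at most $CL_0^2L_1\cdots L_{l-1}$. Each other time contributes at most $CL_l\lesssim1$. This proves (8).

Whichever times are retained, the part of $\Psi$ or $G$ that comes from a ball $D$ of level $m+1$ is at most $C\mathcal N_D$ in absolute value. It depends on at most $N_D$ retention indicators. Lemma A.3 and (8) yield

$$\operatorname{Var}\Psi+\operatorname{Var}G\lesssim\bar G. \tag{9}$$

*Bias.* Since the weights telescope,

$$\Psi=\sum_cW_0\{\Gamma_c\xi_0^+-I_0^-I_0^+\sigma^2(x)\}-\sum_{j=1}^{m+1}\sum_c\Gamma_cW_j\xi_j^++\sum_{j=1}^{m+1}T_j,$$

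where

$$T_j=\sum_c\Gamma_cW_j\{r(X_0^+)-r(X_j^+)\}.$$

By (1) and the order of the blocks, the first sum has mean $O(h^\beta\bar G)$ and the second has mean zero.

Add and subtract $r(z_{c_j})$ in $T_j$. This writes $T_j/\eta_j$ as the difference of two sums of the form

$$\sum_cf_0(c)f_1(c_1)\cdots f_{m+1}(c_{m+1}).$$

Here $f_l$ depends only on the blocks with index $l$, and

$$|f_0|\le CI_0^-I_0^+(1+|\xi_0^-|+|\xi_0^+|),\qquad |f_l|\le C(I_l^-+I_l^+)\ \ (1\le l\le m),\qquad|f_{m+1}|\le C.$$

Replace $f_{m+1},f_m,\dots$ by their expectations, one at a time. At level $l\ge1$ the mean changes by

$$\sum_{D\text{ of level }l}\ \prod_{i>l}\mathbb Ef_i\ \cdot\operatorname{Cov}\Big(\sum_{c\subset D}f_0\cdots f_{l-1},\ f_l(D)\Big),$$

where the $f_i$ with $i>l$ are evaluated at the ancestors of $D$. The inner sum is bounded by $C\mathcal N_D$. By (8), the change is

$$\lesssim\frac N{L_l}\prod_{i>l}L_i\cdot\rho_n(L_0\cdots L_l)^{1/2}L_l^{1/2}\lesssim\bar GR_l,\qquad R_l:=\frac{\rho_n}{(L_l\cdot L_0\cdots L_l)^{1/2}}. \tag{10}$$

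If $j\ge2$, then $f_{j-1}=I_{j-1}^--I_{j-1}^+$ has mean zero by stationarity. Thus $|\mathbb ET_j|\lesssim\bar G\eta_j\sum_{l\ge j-1}R_l$.

If $j=1$, continue down to level $1$. It remains to bound $\mathbb E[\Gamma_c\phi(X_0^+)]$, where $\phi$ is either $r-r(z_{c_1})$ or the constant $\eta_1$. After centring the responses at $r(z_c)$, the integrand is a sum of two products, each of a function of $\mathcal T_0^-$ and a function of $\mathcal T_0^+$. Making these two blocks independent therefore changes the mean by at most $C\rho_n\eta_1L_0=C\eta_1R_0L_0^2$.

For independent, identically distributed blocks the errors drop out. By symmetry the mean is then

$$\tfrac12\mathbb E\big[I_0^-I_0^+\{r(X_0^+)-r(X_0^-)\}\{\phi(X_0^+)-\phi(X_0^-)\}\big]=O(L_0^2\eta_0^2).$$

The $\eta_l$ increase with $l$, and $R_{m+1}\le R_m$. Collecting the bounds gives

$$|\mathbb E\Psi|\lesssim\bar G\Big(h^\beta+\eta_0^2+\sum_{l=0}^m\eta_{l+1}R_l\Big)\lesssim\bar G\Big(n^{-\kappa}+n^{-2s(1+p_0)}+\sum_{l=0}^mn^{-B_l}\Big)\lesssim\bar Gn^{-\kappa}.$$

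Finally, $\kappa<V$ implies $\bar G\ge n^{2\kappa}$. Apart from missing visits, the risk is at most

$$4\,\mathbb E\Psi^2/(\mathbb EG)^2+H^2\,\mathbb P(G<\mathbb EG/2).$$

This is $\lesssim n^{-2\kappa}$ by (9) and Chebyshev's inequality. ∎

### Proof of Theorem 3.2

The assertion about slopes is Lemma A.4(i). Let $\kappa>\kappa^*$ be arbitrarily close to $\kappa^*$, and put $a^2=n^{-\kappa}$. We construct two priors on $\mathcal P_\gamma(\mathcal C_\nu)$, with $\sigma^2(x)=1/2$ under one and $\sigma^2(x)=1/2-a^2$ under the other. The resulting laws of the sample will be at Hellinger distance $o(1)$. Every estimator then errs by at least $a^2/2$ with probability at least $1/2-o(1)$ under one of them, which proves the theorem.

Let $\Omega_x$ be the smallest cylinder that contains $x$ and has $\mu(\Omega_x)\ge n^{-\kappa/b}$. The two variance operators will be $1/2$ and $1/2-a^2\mathbf 1_{\Omega_x}$. Both satisfy (A2). For small $r$, define

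$$g_r(\pm1)=\tfrac12(\tfrac12+r^2\pm r),\qquad g_r(0)=\tfrac12-r^2 .$$

This law has mean $r$ and variance $1/2$. With $g_r'=\partial g_r/\partial r$, the law $g_r\pm ag_r'$ has mean $r\pm a$ and variance $1/2-a^2$.

Suppose first that $\kappa^*=\kappa_{\rm or}$. Take i.i.d. data with design $\mu$ and symmetric responses in $\{-1,0,1\}$ that have these two variances. The squared Hellinger distance is $O(n\mu(\Omega_x)a^4)=o(1)$.

Now let $\kappa^*<\kappa_{\rm or}$. The case $\gamma=s$ follows from the case $\gamma>s$, since the classes decrease with $\gamma$ and $\kappa^*$ is continuous. Two cases remain.

- **Sparse case, $\gamma>s$.** Then $\theta<1$. Take $p_0\ge\dots\ge p_m>0$ from Lemma A.4(iii).
- **Dense case, $\gamma<s$.** Take $p_0=(\gamma-s)/(1+2s)<0$, so that $\kappa^*=2s(1+p_0)$. Take $p_1=\dots=p_m>0$ so small that $B_0=\kappa^*+sp_1<\kappa$, and $m$ so large that $V<0$.

In both cases $\kappa>\max\{2s(1+p_0),V\}$. We may also assume that $\kappa<b\min(1,1+p_0)$. In the dense case this uses $2s<b$, which follows from $2s/(1+2s)<\kappa^*<b/(1+b)$.

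**Step 1. Regression operators and observations.** Let $L_l/n$ be the largest power of $1/2$ not exceeding $n^{-1-p_l}$. The *cells of level $l$* are the cylinders of measure $L_l/n$ in $\Omega_x$. The finest cells are called *sites*, and the coarsest are called *regions*. A region has measure $q=L/n$, where $L=L_m\le1$ in the sparse case and $L=L_0$ in the dense case.

To each cell of level $l\in\{1,\dots,m\}$, attach an independent variable $\omega_l$ with density $f(u)\propto\exp\{-1/(1-u^2)\}$ on $(-1,1)$. The score $\psi=-f'/f$ has moments of all orders. To each cell of level $0$, attach an independent random sign $\zeta$. Regard these variables as functions on $\Omega_x$, equal to zero elsewhere, and put

$$r_\omega=\sum_{l=1}^m\eta_l\omega_l,\qquad\eta_l=\frac{(L_l/n)^s}{2m+2}.$$

The regression operator is $r_\omega$ under the first prior and $r_\omega+a\zeta$ under the second. Since $\kappa>2s(1+p_0)$, both satisfy (A2).

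Each region carries its own process $(Z_t)_{t\in\mathbb Z}$, and different regions are independent. At each time, $Z_t$ is either *silent* or equal to a *mark* $z=(v,y)$, made of a site of the region and a response. The data are obtained by a fixed rule:

- If exactly one region shows a mark $(v,y)$, then $X_t$ is uniform on $v$ and $Y_t=y$.
- Otherwise, $X_t$ is uniform outside $\Omega_x$ and $Y_t\sim g_0$.

From now on we fix a region. Let $\pi(v,y)$ be $g_{r_\omega(v)}(y)$ divided by the number of its sites. Let $P_\omega$ be the i.i.d. law under which $Z_t=z$ with probability $q\pi(z)$. Under the second prior the process is i.i.d. with $g$ replaced by $g+a\zeta g'$. Under the first prior it will be a dependent perturbation of $P_\omega$.

**Step 2. Expansion of the second prior.** Define the $P_\omega$-centred variables

$$\Delta_t(z)=\mathbf 1\{Z_t=z\}-\frac{q\pi(z)}{1-q}\mathbf 1\{Z_t\text{ is silent}\}.$$

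For every function $\phi$ and every $k\ge1$,

$$\mathbb E\Big|\sum_z\phi(z)\Delta_t(z)\Big|^k\le2q\sum_z\pi(z)|\phi(z)|^k. \tag{11}$$

A *kernel* $K$ is a function of nonempty finite sequences of marks. For a nonempty finite set $U$ of times, taken in increasing order, put

$$\mathcal J_U(K)=\sum_{z_U}K(z_U)\prod_{t\in U}\Delta_t(z_t),\qquad\mathcal J(K)=\sum_{U\subset[1,n]}\mathcal J_U(K).$$

Let $\|K\|_1$ and $\|K\|_2$ be the norms for the measure that gives weight $\prod_iL\pi(z_i)$ to a sequence $(z_i)$. The $\mathcal J_U$ are orthogonal. For kernels of bounded length, (11) gives

$$\|\mathcal J(K)\|_{L^2(P_\omega)}\le C\|K\|_2,\qquad \sum_U\mathbb E|\mathcal J_U(K)|\le C\|K\|_1,$$

and the same bounds hold on any interval of length $O(n)$.

For $\mathcal V\subset[1,n]$, the signed measure $(1+\mathcal J(K))P_\omega$ gives the event $\{Z_t=z_t,\ t\in\mathcal V\}$ the mass

$$\prod_{t\in\mathcal V}q\pi(z_t)\,\Big\{1+\sum_{\emptyset\ne U\subset\mathcal V}K(z_U)\Big\}. \tag{12}$$

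By inclusion and exclusion, the masses of these events determine a signed measure.

Call $U_0\subset\mathcal V$ a *core* if it is nonempty and each cell of level $0$ contains an even number of its marks. Regard $\Pi=\prod_{t\in\mathcal V}g_{r_t}(y_t)$ as a polynomial in separate variables $r_t$, with partial derivatives $\partial_t$, evaluated at $r_t=r_\omega(v_t)$. After averaging over $\zeta$, the second prior gives the event above the mass

$$\prod_{t\in\mathcal V}q\pi(z_t)\,\Big\{1+\Pi^{-1}\sum_{\text{cores }U_0}a^{|U_0|}\prod_{t\in U_0}\partial_t\,\Pi\Big\}. \tag{13}$$

This has the form (12). The cores of size $\ell$ contribute at most $(Ca^2L)^\ell$ to the squared $L^2$ norm of the density. In both cases $a^2L\le n^{-\epsilon}$ for some $\epsilon>0$. We can therefore fix $\ell_0$ so that the cores of size greater than $\ell_0$ contribute $o(q)$.

Now take a core of size $\ell\le\ell_0$, and let $t_0$ be its last time. Write $t\sim_lt_0$ when the two marks lie in the same cell of level $l$. For every polynomial $\Phi$ in the $r_t$, integration by parts in the variable $\omega_l$ of that cell gives

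$$\mathbb E_\omega\sum_{t\sim_lt_0}\partial_t\Phi=\eta_l^{-1}\,\mathbb E_\omega\big[\psi(\omega_l(v_{t_0}))\Phi\big].$$

So, under $\mathbb E_\omega$ and whenever $t_{l-1}\sim_lt_0$, we may substitute

$$\partial_{t_{l-1}}\ \longrightarrow\ \eta_l^{-1}\psi(\omega_l(v_{t_0}))-\sum_{t<t_{l-1},\ t\sim_lt_0}\partial_t-\sum_{t_l>t_{l-1},\ t_l\sim_lt_0}\partial_{t_l}. \tag{14}$$

Apply (14) with $l=1$ to the factor $\partial_{t_0}$ in (13). Then apply it with $l=2$ to each $\partial_{t_1}$ in the last sum, and continue up to $l=m$. This is legitimate because $p_1\ge\dots\ge p_m$.

Each resulting term, divided by $\Pi$, depends only on the marks in the core and at $j\le m$ further times. Call $j$ its *rank*. The terms fall into a bounded number of types, according to the roles of their ordered times, and each type is a kernel. By inspection of (14), they have three properties.

- **(a)** In a term of rank $j$, the further marks share with $t_0$ a cell of level $1,\dots,j$ respectively.
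- **(b)** A term of rank $j<m$ is at most $Ca^\ell(1+\max|\psi|)/\eta_{j+1}$ in absolute value, where the maximum is over the variables of the region. It carries no derivative at its last time, so it does not depend on its last response.
- **(c)** A term of rank $m$ is at most $Ca^\ell$ in absolute value.

Let $K$ be the sum of the terms of rank less than $m$, and $K'$ the sum of those of rank $m$.

The support of a term of rank $j$ has weight at most

$$CL\,L_0^{\ell/2}L_1\cdots L_j\ \ \text{(sparse case)},\qquad CL_0^\ell L_1\cdots L_j\ \ \text{(dense case)}. \tag{15}$$

For the first bound, note that a core occupies at most $\ell/2$ cells of level $0$. In both cases it follows that $\|K'\|_2^2\le Ca^4L\,L_0\cdots L_m$.

Let $\bar Q_1$ be the law of $(Z_1,\dots,Z_n)$ under the second prior. We have proved that

$$\bar Q_1=\mathbb E_\omega\big[(1+\mathcal J(K)+R_\omega)P_\omega\big],\qquad\mathbb E_\omega\|R_\omega\|^2_{L^2(P_\omega)}\le Ca^4L\,L_0\cdots L_m+o(q). \tag{16}$$

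**Step 3. A stationary process with density close to $1+\mathcal J(K)$.** Fix a small $\iota>0$. Call a quantity *negligible* if it is $O(n^{-k})$ for every $k$.

If $m=0$, or if $\max|\psi|>n^\iota$, let the process have law $P_\omega$. In the first case $K=0$. In the second, the omitted term $\mathcal J(K)$ makes a negligible contribution to the mean square over $\omega$, because $\psi$ has all moments and there are polynomially many cells.

Otherwise, put

$$\varpi=n^{2\iota}a^2(1+L)/\eta_1 .$$

For small $\iota$ we have $\varpi\to0$. In the dense case we also have $\varpi=o(n^{-\gamma})$, because $\kappa>B_0$.

Let $(\chi_t)$ be i.i.d. Bernoulli variables with mean $1/n$. Call $\tau$ *active* if $\chi_\tau=1$ and the preceding $3n$ variables vanish. This has probability $\pi_n\asymp1/n$. The intervals $[\tau,\tau+2n)$ with active $\tau$ are disjoint, and at most one of them meets $[1,n]$.

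With $D(U)=\max U-\min U$, define

$$w(U)=\frac{\mathbf 1\{D(U)<n\}}{\pi_n(2n-D(U))}\le C,\qquad M_t=1+\sum_{U\subset[\tau,t]}w(U)\mathcal J_U(K)\quad(\tau\le t<\tau+2n).$$

Under $P_\omega$, this is a martingale with increments $\sum_z\phi_t(z)\Delta_t(z)$, where $\phi_t$ is predictable. By (b), $\phi_t(v,y)$ does not depend on $y$.

We next bound its moments. Consider a sum $\sum_t\sum_z\phi_t(z)\Delta_t(z)$ over $O(n)$ times, whose predictable coefficients vanish outside a cell of measure $L'/n$. By Lemma A.2 and (11), its $L^k$ norm is at most

$$C_k(1+L')^{1/2}\max_{t,z}\|\phi_t(z)\|_{L^k}.$$

Apply this successively to the times of a term, keeping the later times and marks fixed. In the sparse case, $L'\le1$ at every step. In the dense case, (a) places $j+1$ of the $\ell+j$ marks in one cell of level $1$. Hence $L'\le1$ for $j$ of the times, and $L'=L$ for the other $\ell$. Since $a^2(1+L)\le1$, we get, for every $k\ge2$,

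$$\|M_t-1\|_{L^k}+\|\phi_t(z)\|_{L^k}\le C_kn^{-\iota}\varpi. \tag{17}$$

Set the increments to zero from the first time $t$ at which $|M_{t-1}-1|>\varpi$ or $\max_z|\phi_t(z)|>\varpi$. This rule is predictable. The terminal value $M^{(\tau)}$ is a probability density with $|M^{(\tau)}-1|\le2\varpi$. By (17) and a union bound, stopping has negligible probability. Since $|M_t|\le n^C$, the difference $M^{(\tau)}-M_{\tau+2n-1}$ is negligible in $L^2(P_\omega)$.

Given $\chi$, generate the active intervals independently, with densities $M^{(\tau)}$. Generate all other times independently according to $P_\omega$. The resulting law $Q_\omega$ is stationary. If the intervals are generated sequentially, then $Z_t$ is a function of i.i.d. variables indexed by $(t-5n,t]$. Hence $\rho^*(5n)=0$.

Given $\chi$ and the past, the probability of the mark $(v,y)$ is $q\pi(v,y)\{1+O(\varpi)\}$, and the last factor does not depend on $y$. So the data of Step 1 satisfy (1), with response law $g_{r_\omega(X_t)}$, and they satisfy (A0). Since $\mu(\Omega_x)\to0$, the conditional density of $X_t$ is $1+o(1)$, which gives (A1). The same conditions hold for the i.i.d. data of the second prior.

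A set $U\subset[1,n]$ lies in an active interval with probability $1/w(U)$. Therefore, on $[1,n]$,

$$\frac{dQ_\omega}{dP_\omega}=1+\mathcal J(K)+\text{a term negligible in }L^2(P_\omega),\qquad\frac{dQ_\omega}{dP_\omega}\ge\frac12. \tag{18}$$

**Step 4. The mixing condition.** We show that $\rho^*(1)=o(n^{-\gamma})$, uniformly in $\omega$. Together with $\rho^*(5n)=0$, this gives (A3). By Lemma A.1 it suffices to treat one region.

Let $\rho_{\rm int}$ be the largest maximal correlation between disjoint sets of times in one active interval. Decompose a covariance by conditioning on $\chi$, and apply Lemma A.1 to the conditional law. This gives

$$\rho^*(1)\le\rho_{\rm int}+\rho(\sigma(Z),\sigma(\chi))^2. \tag{19}$$

*The second term of (19).* We use another representation of $Q_\omega$. Independently of $\chi$, draw $Z^0\sim P_\omega$ and uniform variables $\Upsilon_k$, $k\in\mathbb Z$. Each interval $[kn,(k+1)n)$ contains at most one active $\tau$. For such a $\tau$, keep $Z^0$ on $[\tau,\tau+2n)$ if $\Upsilon_k\le M^{(\tau)}(Z^0)$. Otherwise, redraw that interval from the law proportional to $(M^{(\tau)}-1)_+P_\omega$. This produces the required conditional law given $\chi$.

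Flag $k$ if $\Upsilon_k>\min_{kn\le\tau<(k+1)n}M^{(\tau)}(Z^0)$. Let $\mathcal R$ be the union of the intervals $[(k-3)n,(k+1)n)$ over the flagged $k$. Then $\mathcal R$ is independent of $\chi$, and $Z$ depends on $\chi$ only through $(\chi_t)_{t\in\mathcal R}$.

Let $e=\sum_{S\ne\emptyset}e_S$ be the Hoeffding decomposition of a centred square-integrable function of $\chi$. Conditioning on the auxiliary variables and on $(\chi_t)_{t\in\mathcal R}$ keeps exactly the terms with $S\subset\mathcal R$. So $\operatorname{Var}\mathbb E(e\mid Z)\le\sum_S\mathbb P(S\subset\mathcal R)\,\mathbb Ee_S^2$. It follows that

$$\rho(\sigma(Z),\sigma(\chi))^2\le\sup_t\mathbb P(t\in\mathcal R)\le4\,\mathbb E\max_{0\le\tau<n}|M^{(\tau)}-1|\le C\min(\varpi,\|K\|_1). \tag{20}$$

*The first term of (19).* Let $f_1,f_2$ be functions of disjoint sets $S,T$ of times in an active interval, centred and of unit variance under $P_\omega$. Under the density $M^{(\tau)}$ their variances are at least $1/2$, and their means are at most $\|M^{(\tau)}-1\|_{L^2}$ in absolute value.

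In the dense case, their covariance is at most $C\varpi$. Thus (19) and (20) give $\rho^*(1)\le C\varpi=o(n^{-\gamma})$.

In the sparse case, put

$$\Theta=\max_{j<m}\ n^\iota a^2\eta_{j+1}^{-1}(L_j\cdot L_0\cdots L_j)^{1/2}\asymp\max_{j<m}n^{\iota-\gamma+B_j-\kappa}.$$

For small $\iota$, $\Theta=o(n^{-\gamma})$. We have $L_0\cdots L_j\le L_j\le1$ and $\sup|K|\le1$. So (b) and (15) give $\|K\|_2^2\le\|K\|_1\le C\Theta$. This controls (20) and the product of the two means. Up to a negligible error, it remains to bound

$$\sum_Uw(U)\,\mathbb E_{P_\omega}[f_1f_2\mathcal J_U(K)]. \tag{21}$$

Terms with $\ell\ge4$ have $\|\cdot\|_2\le C\Theta$, by (15) and $L_0\le L_j$. Since $\|f_1f_2\|_{L^2(P_\omega)}=1$, they contribute at most $C\Theta$ to (21).

A term with $\ell=2$ and rank $j$ is a sum $\sum_cK_c$ over the cells $c$ of level $j$, where $K_c$ is supported on sequences of marks in $c$. That support has weight at most $CL_j\cdot L_0\cdots L_j$, so $\|K_c\|_2\le C\Theta$. Put

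$$\hat f_i(U,z_U)=\mathbb E_{P_\omega}\Big[f_i\prod_{t\in U}\Delta_t(z_t)\Big]\Big/\prod_{t\in U}q\pi(z_t).$$

Let $A_{i,c}^2$ be the sum of $\hat f_i^2\prod q\pi(z_t)$ over nonempty $U$ with $|U|\le\ell_0+m$ and all marks in $c$. By (11), orthogonality and duality, $\sum_cA_{i,c}^2\le C$.

Only sets $U\subset S\cup T$ that meet both $S$ and $T$ contribute to (21), and for these the expectation factorizes. By the Cauchy–Schwarz inequality, the contribution of the term is at most

$$C\sum_c\|K_c\|_2A_{1,c}A_{2,c}\le C\Theta.$$

Hence $\rho^*(1)=o(n^{-\gamma})$ in the sparse case as well.

**Step 5. Conclusion.** Let $\bar Q_0=\mathbb E_\omega Q_\omega$ on $[1,n]$. By (16) and (18),

$$\bar Q_1-\bar Q_0=\mathbb E_\omega[\tilde R_\omega P_\omega],\qquad\bar Q_0\ge\tfrac12\mathbb E_\omega P_\omega,$$

where $\tilde R_\omega$ obeys the bound in (16). Summing over outcomes and applying the Cauchy–Schwarz inequality, the squared Hellinger distance for one region is at most

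$$\sum\frac{(\bar Q_1-\bar Q_0)^2}{\bar Q_0}\le2\,\mathbb E_\omega\|\tilde R_\omega\|^2_{L^2(P_\omega)}\le Ca^4L\,L_0\cdots L_m+o(q).$$

There are $\mu(\Omega_x)/q$ regions, independent under each prior. The total squared distance is therefore at most

$$Cn^{1-\kappa/b-2\kappa-\sum_lp_l}+o(1)=Cn^{(V-\kappa)/\kappa_{\rm or}}+o(1)\longrightarrow0 .$$

The data are obtained from the regions by the same rule under both priors, so their laws are no further apart. ∎

### Proof of Corollary 3.2.1

If $\theta<1$, then $\kappa^*\le4s/(1+\theta)=2\theta\kappa_{\rm or}/(1+\theta)<\kappa_{\rm or}$. The first condition says that $\theta\ge1$. The second says that the minimum in (5) equals $\kappa_{\rm or}$. ∎

### Proof of Corollary 3.2.2

Use (3) if $\theta\ge1$, and otherwise use (4) with $m=0$ and $p_0=y_1$. Tune the estimator to a slightly larger $\kappa$. It involves at most three blocks. By absolute regularity, their joint law is uniformly within $o(1)$ in total variation of the product of their laws.

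Under the product law, (1), (A0) and (A1) still hold along the blocks. Lemma A.3 still applies, by Lemma A.1. The proof of Theorem 3.1 therefore goes through with $\rho_n=0$, which removes every constraint involving $\gamma$. Markov's inequality completes the proof. ∎

## Appendix

The first two lemmas are classical.

**Lemma A.1 (Csáki and Fischer [16]; see also [15]).** *If the $\sigma$-fields $\mathcal A_i\vee\mathcal A_i'$, $i\ge1$, are independent, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal A_i')=\sup_i\rho(\mathcal A_i,\mathcal A_i')$.*

**Lemma A.2 (Rosenthal's inequality for martingales [17]).** *For martingale differences $d_t$ with respect to a filtration $(\mathcal H_t)$, and $k\ge2$,*

$$\mathbb E\Big|\sum_td_t\Big|^k\le C_k\Big\{\mathbb E\Big(\sum_t\mathbb E(d_t^2\mid\mathcal H_{t-1})\Big)^{k/2}+\sum_t\mathbb E|d_t|^k\Big\}.$$

**Lemma A.3.** *Let $\mathcal T$ be a finite set of times such that the observations on any two disjoint subsets have maximal correlation at most $1/2$. For each $A\subset\mathcal T$, let $F_A$ be a square-integrable function of the observations in $A$. If $A$ is uniformly distributed and independent of the data, then*

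$$\operatorname{Var}F_A\le\frac54\sum_{t\in\mathcal T}\mathbb E(F_{A\cup\{t\}}-F_{A\setminus\{t\}})^2 .$$

*Proof.* Let $v=\mathbb E\operatorname{Var}(F_A\mid\text{data})$. By the Efron–Stein inequality for the independent indicators of $A$, $v$ is at most one quarter of the sum on the right.

Given the data, $F_A$ and $F_{A^c}$ have the same law, so $\mathbb E(F_A-F_{A^c})^2\le4v$. Given $A$, their correlation is at most $1/2$, so

$$\mathbb E[(F_A-F_{A^c})^2\mid A]\ge\tfrac12\{\operatorname{Var}(F_A\mid A)+\operatorname{Var}(F_{A^c}\mid A)\}.$$

Hence $\mathbb E\operatorname{Var}(F_A\mid A)\le4v$. Finally, $\operatorname{Var}\mathbb E(F_A\mid A)\le v$ by independence and Jensen's inequality. ∎

**Lemma A.4.** *Let $\theta<1$, and let $B_j$ and $V$ be given by (7).*

*(i) The $\gamma_k$ decrease strictly to a limit $\gamma_\infty>s$. The function (6) is continuous and nondecreasing, and its slope changes at every $\gamma_k$.*

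*(ii) If $\gamma>s$ and $\kappa<\kappa^*$, there exist $p_0>\dots>p_m>p_{m+1}=0$ with $\kappa<\min\{2s(1+p_0),V,B_0,\dots,B_m\}$.*

*(iii) If $\gamma>s$ and $\kappa>\kappa^*$, there exist $p_0\ge\dots\ge p_m>0$ with $\kappa>\max\{2s(1+p_0),V,B_0,\dots,B_{m-1}\}$.*

*Proof.* (i) The ratios $\lambda_k=u_{k-1}/u_k$ satisfy $\lambda_1=0$ and $\lambda_{k+1}=1/(2+2s-2s\lambda_k)$. They increase strictly to

$$\lambda=\frac{1+s-\sqrt{1+s^2}}{2s}<\frac12 .$$

Let $S_k=u_1+\dots+u_k$. Since $S_{k+1}/u_{k+1}=1+\lambda_{k+1}S_k/u_k$, the ratios $S_k/u_k$ increase strictly to $1/(1-\lambda)$. So $y_k$ and $\gamma_k$ decrease strictly, with limits

$$y_\infty=\frac{1-\theta}{\theta+1/(1-\lambda)},\qquad\gamma_\infty=s+y_\infty(1+2s-s\lambda).$$

We have $1+2s-s\lambda=(1+3s+\sqrt{1+s^2})/2$ and $2s(1+y_1)=4s/(1+\theta)$. Hence (6) is continuous and nondecreasing.

By induction, $S_k=2u_k-2su_{k-1}-1$. Therefore $(1,y_k,\gamma_k)$ is proportional to the image of $(u_k,u_{k-1},1)$ under an invertible linear map that does not depend on $k$. Put $e_k=u_k-u_{k-1}$. The determinant of the vectors $(u_i,u_{i-1},1)$, $i=k,k+1,k+2$, is

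$$\pm(e_{k+2}e_k-e_{k+1}^2)=\pm(2s)^{k-1}\ne0 .$$

No three consecutive vertices of the graph are collinear, so the slope changes at every $\gamma_k$ with $k\ge2$. At $\gamma_1$ it changes from a positive value to zero.

(ii) and (iii). We use the identity

$$B_{j-1}-B_j=(1+s)p_j-\tfrac12p_{j-1}-sp_{j+1}. \tag{22}$$

*Case $\gamma\ge\gamma_1$.* Take $m=0$ and $p_0=y_1$. Then $2s(1+p_0)=V=\kappa^*$, and $B_0\ge\kappa^*$ when $p_1=0$.

*Case $\gamma_{k+1}\le\gamma<\gamma_k$.* Define the sequence $p^{(k)}$ by $p_j^{(k)}=y_ku_{k-j}/u_k$ for $j\le k$, and $p_j^{(k)}=0$ for $j>k$. At $\gamma=\gamma_k$, the recurrence for $(u_i)$, the identity (22) and the definitions of $y_k$ and $\gamma_k$ give

$$2s(1+p_0)=V=B_0=\dots=B_{k-1}=\kappa^*(\gamma)\le B_k. \tag{23}$$

The sequence $p^{(k+1)}$ satisfies (23) at $\gamma=\gamma_{k+1}$, with equality throughout. On $[\gamma_{k+1},\gamma_k]$ these relations are affine in $(\gamma,p)$. They therefore hold at $\gamma$ for the corresponding convex combination of the two sequences. That combination satisfies $p_0>\dots>p_k>p_{k+1}=0$. It proves both assertions with $m=k$.

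*Case $s<\gamma\le\gamma_\infty$.* Let $p_0=(\gamma-s)/(1+2s-s\lambda)$ and $p_j=\lambda^jp_0$. By (22), every $B_j$ equals $2s(1+p_0)=\kappa^*$. Since $p_0\le y_\infty$, we also have

$$\kappa_{\rm or}\Big(1-\sum_{j\ge0}p_j\Big)\ge\kappa^*.$$

For (ii), truncate the sequence at a large index $m$. This lowers $B_m$ by $s\lambda^{m+1}p_0$ and leaves $V\ge\kappa^*$.

For (iii), replace $p_j$ by $p_J$ for all $j\ge J$. Then every $B_j$ is at most $\kappa^*+sp_J$. Choose $J$ so large that this is less than $\kappa$, and then $m$ so large that $V<0$. ∎
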